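# When is the logarithm necessary? Optimal update schedules for the mean field random-cluster model

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat-bath dynamics for the random-cluster model on $K_n$ needs $\Omega(n^2)$ updates just to visit the edges, and $\Omega(n^2\log n)$ if it picks them at random. We ask whether a better order of updates removes the logarithm.

Fix a real $q>1$ and let $p=\lambda/n$ with $\lambda$ fixed. Let $\lambda_s\le q$ be the lower metastability threshold. For $\lambda<\lambda_s$, we show that a constant number of sweeps through the edges suffices, in any order. For $\lambda>q$, we show that every schedule chosen independently of the chain needs $\Omega(n^2\log n)$ updates, and that sweeps in any order attain this bound. In both ranges the usual random scan mixes in $\Theta(n^2\log n)$ steps. For $q>2$ and $\lambda>q$, for example, the previous bound was $\tilde O(n^3)$. Between the two ranges, a known bottleneck makes every schedule exponentially slow. The values $\lambda=\lambda_s$ and $\lambda=q$ are not treated.

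## 1 Problem and Motivation

Let $K_n=(V,E)$ and $N=\binom n2$. The *mean field random-cluster measure* on subsets $\omega\subseteq E$ is

$$\pi(\omega)\propto p^{|\omega|}(1-p)^{N-|\omega|}q^{c(\omega)},$$

where $c(\omega)$ counts the components of $(V,\omega)$. The edges of $\omega$ are called *open*. Throughout, $p=\lambda/n$, the reals $q>1$ and $\lambda>0$ are fixed, and $n$ is large. Constants may depend on $\lambda$ and $q$.

Blanca [1] showed that the heat-bath dynamics mixes in $O(n^2\log n)$ steps when $\lambda<\min\{q,2\}$, and compared this with the trivial bound $\Omega(n^2)$. A logarithm enters that argument twice: in a coupon-collecting burn-in, and in the geometric decay of the distance between two coupled chains. The first occurrence comes from choosing edges at random. The second might be a feature of the model itself. We therefore ask: *if the order of the updates is ours to choose, when can the trivial bound be attained?*

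### 1.1 The heat-bath dynamics

Let $r=p/(p+q(1-p))$, so that $r<p$ and $nr\to\lambda/q$. To *update* the edge $uv$, draw a uniform $U\in[0,1]$.

1. If $U\le r$, the update is *free*, and $uv$ becomes open.
2. If $r<U\le p$, the update is *marked*, and $uv$ becomes open exactly when $u$ and $v$ are connected in $\omega-uv$.
3. Otherwise $uv$ becomes closed.

This resamples $uv$ from $\pi$ given the other edges. A free or marked update is a *candidate*.

A *schedule* is a finite sequence of edges to update. It may be random, but it must be independent of the initial state and of the uniforms. A *sweep* lists every edge once, and different sweeps may use different orders. The *random scan* picks edges independently and uniformly.

## 2 Background and Related Work

### 2.1 Markov chain convergence

A schedule *mixes* if it brings every initial state within total variation distance $1/4$ of $\pi$. Let $t_{opt}$ be the least length of a schedule that mixes, and let $t_{mix}$ be the least length of a random scan that mixes.

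Run $X$ from $E$ and $Y$ from $\emptyset$, with the same schedule and the same uniforms. Since $q>1$, updates preserve inclusion, so every other copy of the chain lies between $Y$ and $X$. The distance to $\pi$ from any start is therefore at most

$$\Pr[X\ne Y]\le D:=\mathrm E|X\setminus Y|=\mathrm E|X|-\mathrm E|Y|. \tag{1}$$

Write $\mu^+,\mu^-$ for the laws of $X,Y$, and $\preceq$ for stochastic domination. We use the following result of Peres and Winkler [16, Theorem 1.1 and Lemma 2.1].

**Censoring inequality.** *After any schedule, $\mu^+/\pi$ is increasing and $\mu^-/\pi$ is decreasing. Deleting updates from the schedule makes $\mu^+$ stochastically larger and $\mu^-$ stochastically smaller.*

In particular, $\mu^+$ decreases and $\mu^-$ increases with time. We also use two standard facts [10]: $\pi\preceq G(n,p)$, and $\pi$ satisfies the FKG inequality, even after conditioning on the states of some edges.

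### 2.2 Previous Work

The phase transition was located by Bollobás, Grimmett and Janson [6]. For the dynamics, the relevant thresholds are $q$ and

$$\lambda_s=\min_{z\ge0}\Lambda(z),\qquad \Lambda(z)=z+\frac{qz}{e^z-1},\qquad \Lambda(0)=q.$$

For $q\le2$, we have $\lambda_s=q$, which is the critical point. For $q>2$, we have $2<\lambda_s<q$, and the critical point lies between $\lambda_s$ and $q$.

Blanca and Sinclair [4] proved $t_{mix}=\tilde O(n^4)$ for $\lambda\notin[\lambda_s,q]$. Blanca, Sinclair and Zhang [5] improved this to $\tilde O(n^3)$ for $q\in(1,2)$, and for $q>2$ outside the window. Both bounds come from comparison with a non-local chain. Gheissari, Lubetzky and Peres [9, Theorem 2] proved $t_{mix}\ge e^{\Omega(n)}$ for $q>2$ and $\lambda\in(\lambda_s,q)$. For integer $q$, the non-local Swendsen–Wang dynamics takes $\Theta(1)$ steps below $\lambda_s$ and $\Theta(\log n)$ steps above $q$ [8, 14]. Our results show that sweeps of single-edge updates have the same two behaviors, for all real $q>1$.

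Sweeps save a logarithm when there is no interaction [16], but general comparisons of sweeps with the random scan lose polynomial factors [7]. Blanca and Rafid [3] analyze sweeps for the spins of the mean field Potts model, which is a different chain. We know of no earlier result on update schedules for the mean field random-cluster model.

Censoring a chain to small blocks is a method from [15, 16]. It has been applied to the random-cluster dynamics on random regular graphs in [2, 13]. Our Section 3.5 shares its outline with Li [13], who also contracts the expected disagreement after a burn-in. Our lower bound follows Hayes and Sinclair [11] in showing that many sites remember the start with probability $n^{-\delta}$. The mechanism that carries the memory is different here.

## 3 Approach and Uniqueness

### 3.1 Results

**Theorem 1.** *Let $q>1$ and $\lambda<\lambda_s$. There is a constant $K$ such that after any $K$ sweeps, $X=Y$ with probability $1-o(1)$, uniformly in the orders of the sweeps. Moreover, $t_{opt}=\Theta(n^2)$.*

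**Theorem 2.** *Let $q>1$ and $\lambda>q$. There are constants $C,c>0$ such that:*

*(a) after any $C\log n$ sweeps, $X=Y$ with probability $1-o(1)$;*

*(b) no schedule of length at most $cN\log n$ mixes.*

*Hence $t_{opt}=\Theta(n^2\log n)$.*

**Theorem 3.** *Let $q>1$. If $\lambda<\lambda_s$ or $\lambda>q$, then $t_{mix}=\Theta(n^2\log n)$.*

For $\lambda_s<\lambda<q$, the result of [9] implies $t_{opt}\ge e^{\Omega(n)}$ (Section 3.7).

### 3.2 Methods

To bound an increasing quantity attached to a few vertices, we censor all updates except those of edges meeting these vertices. The rest of the graph is then frozen. Different vertices may use different censorings, and the order of the surviving updates does not affect our estimates.

A quantity is *negligible* if it is $O(n^{-b})$ for every $b$. As in [1], an event holds *quite surely* (q.s.) if its failure probability is negligible. All estimates are uniform in the orders of the sweeps and in the vertex sets involved. Put $a=\lceil\log^2n\rceil$.

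**One vertex.** Fix a vertex $v$ and a set $W\not\ni v$ of $k$ vertices. The *$(v,W)$-chain* lives on the edges from $v$ to $W$. In it, a free update opens its edge, a marked update does so exactly when another of these edges is open, and any other update closes its edge. This chain is monotone. It is the true dynamics when $W$ is a component of a frozen $\omega-v$.

Its stationary law is the product measure of density $p$, with the weight of the empty set multiplied by $q$. So in equilibrium it is nonempty with probability

$$f(k)=\frac{1-(1-p)^k}{1+(q-1)(1-p)^k}\le pk .$$

A sweep contains no candidate at $v$ with probability at least $e^{-2\lambda}$, and such a sweep empties the chain. Therefore, after $K$ sweeps from any start,

$$\big|\Pr[\text{nonempty}]-f(k)\big|\le(1-e^{-2\lambda})^K. \tag{2}$$

The function $x\mapsto f(xn)$ converges in $C^1[0,1]$ to the increasing function

$$F(x)=\frac{e^{\lambda x}-1}{e^{\lambda x}+q-1}=\frac{\lambda x}{\Lambda(\lambda x)} .$$

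The equation $F(x)=x$ is the mean field equation of [6]. There are two cases.

- If $\lambda<\lambda_s$, set $\theta=0$. Then $F(x)<x$ on $(0,1]$.
- If $\lambda>q$, note that $\Lambda$ is convex, $\Lambda(0)<\lambda$ and $\Lambda(z)>z$. So there is a unique $\theta\in(0,1)$ with $\Lambda(\lambda\theta)=\lambda$. We have $F(x)>x$ on $(0,\theta)$, $F(x)<x$ on $(\theta,1]$, and $F'(\theta)=1-\theta\Lambda'(\lambda\theta)<1$.

**A few vertices.** Let $A\subseteq V$ with $|A|\le a$, let $H$ be a graph on $V\setminus A$, and let $M\le\log^{O(1)}n$. A component of $H$ is *small* if it has at most $M$ vertices. During a constant number $K$ of sweeps, let $\xi_0$ count the candidates inside $A$. For each small component $C$, let $\xi_C$ count the candidates between $A$ and $C$. The number of *clashes* is

$$\xi=\xi_0+\sum_{C\text{ small}}(\xi_C-1)_+ .$$

**Lemma 4.** *Uniformly for $1\le z\le\sqrt n$, we have $\mathrm E z^{\xi}=1+o(1)$.*

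*Proof.* The counts are independent binomials, and $m_C:=\mathrm E\xi_C\le Kap|C|$. Since $zm_C\le1$,

$$\mathrm Ez^{(\xi_C-1)_+}\le1+\sum_{j\ge2}\frac{z^{j-1}m_C^j}{j!}\le1+zm_C^2 .$$

Also $\sum_C|C|^2\le Mn$ and $\mathrm Ez^{\xi_0}\le e^{zKa^2p}$. Hence $\log\mathrm Ez^\xi\le zKa^2p+z(Kap)^2Mn=o(1)$. ∎

### 3.3 Burn-in

The *$M$-mass* of a graph is the fraction of $V$ lying in components with more than $M$ vertices.

**Lemma 5.** *Let $\lambda<\lambda_s$ or $\lambda>q$, and let $\varepsilon>0$. There are constants $K_0$ and $j\ge2$ such that, with $M=\log^jn$, the following hold after any schedule that contains $K_0$ successive sweeps as a subsequence.*

*(a) Quite surely, the $M$-mass of $X$ is at most $\theta+\varepsilon$.*

*(b) If $\lambda>q$, then q.s., for every $v$, the graph $Y-v$ has a component with at least $(\theta-\varepsilon)n$ vertices.*

*Proof.* The events are monotone, so by censoring we may assume that the schedule consists of sweeps. Fix a small $\delta>0$, and choose $K$ so that the right side of (2) is at most $\delta/2$.

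(a) Suppose that at the end of some sweep the $M$-mass of $X$ is q.s. at most $x$, where $M\le\log^{O(1)}n$. Put $M'=M\log^3n$. We show that, $K+1$ sweeps later, the $M'$-mass is q.s. at most $F(x)+4\delta$.

Fix $A$ with $|A|=a$. In these sweeps, keep only the updates of edges meeting $A$. Condition on the starting state, let $H=X-A$, and let $W$ be the union of the components of $H$ that are not small. We may assume $|W|\le xn$.

Call $v\in A$ *clean* if it has no candidate inside $A$, and none of its candidates enters a small component $C$ with $\xi_C\ge2$. At most $2\xi$ vertices are not clean. By Lemma 4 with $z=\sqrt n$ and Markov's inequality, $2\xi\le\delta a$ q.s.

After the first of these sweeps, every open edge meeting $A$ comes from one of their candidates. So if a clean $v$ has no open edge to $W$, its component consists of $v$ and some small components. By induction over the updates, the open edges from a clean $v$ to $W$ are contained in the $(v,W)$-chain that starts from the full state at the end of the first sweep and uses the same uniforms.

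These $a$ chains are independent. By (2), each ends nonempty with probability at most $F(x)+\delta$. By Hoeffding's inequality, q.s. at most $(F(x)+2\delta)a$ of them end nonempty. Also, q.s. each vertex of $A$ has at most $\log^2n$ candidates. A clean vertex whose chain ends empty then lies in a component of size at most $1+M\log^2n\le M'$.

Thus it is negligibly likely that more than $(F(x)+3\delta)a$ vertices of $A$ lie in components larger than $M'$. This event is increasing, so the same is true of the uncensored chain. On the other hand, if the $M'$-mass exceeds $F(x)+4\delta$, then the event holds for at least half of all sets $A$, by Hoeffding's inequality for sampling without replacement. Averaging over $A$ proves the claim.

Start from $x=M=1$. If $\delta$ is small, boundedly many iterations of $x\mapsto F(x)+4\delta$ bring $x$ below $\theta+\varepsilon$.

(b) Say that $\mathcal P(x)$ holds at a given time if, for every fixed $b$ and uniformly over sets $B$ with $|B|\le ba$, the graph $Y-B$ q.s. has a component with at least $xn$ vertices. After one sweep, $Y$ contains the edges whose update was free. These form a supercritical $G(n,r)$, so $\mathcal P(x_0)$ holds for some constant $x_0>0$.

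Assume $\mathcal P(x)$. Fix $B$, and fix $A\subseteq V\setminus B$ with $|A|=a$. For $K$ sweeps, keep only the updates of edges meeting $A$. Let $W$ be a largest component of $Y-(A\cup B)$, so that $|W|\ge xn$ q.s.

Since $W$ is connected by frozen edges, the open edges from each $v\in A$ to $W$ contain the $(v,W)$-chain started from the empty state. By (2) and Hoeffding's inequality, q.s. some component of $Y-B$ contains at least $(F(x)-2\delta)a$ vertices of $A$. This event is increasing, so it also holds q.s. without censoring.

Let $y=F(x)-3\delta$, and suppose that all components of $Y-B$ have fewer than $yn$ vertices. Merge them greedily into at most $2/y+1$ classes, each with fewer than $yn$ vertices. At least half of all sets $A$ then meet every class in fewer than $(y+\delta)a$ vertices. Averaging over $A$ gives $\mathcal P(y)$.

For small $\delta$, boundedly many iterations lead from $x_0$ to $\theta-\varepsilon$. A union bound over $B=\{v\}$ finishes the proof. ∎

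### 3.4 Below $\lambda_s$: proof of Theorem 1

Iterating $F$ only shrinks the giant component geometrically, and this would cost a logarithm. The next lemma shows that a sufficiently small giant disappears altogether in two sweeps. The reason is that every marked update that opens an edge closes a cycle, and cycles are scarce.

**Lemma 6.** *Let $M\le\log^{O(1)}n$. Suppose that at the end of some sweep, the $M$-mass of $X$ is at most $\varepsilon$ with probability at least $1-\beta$. Let $\gamma$ be a path with $\ell$ edges, where $1\le\ell<a$, and let $1\le z\le\sqrt n$. At any time after two more sweeps,*

$$\Pr[\gamma\subseteq X]\le(1+o(1))\,(r+p/z)^\ell e^{4\lambda\varepsilon z\ell}+\beta p^\ell .$$

*Proof.* Let $A$ be the vertex set of $\gamma$. By censoring, we may stop after the two sweeps and keep in them only the updates of edges meeting $A$. Call the $\ell$ updates of $\gamma$ in the second sweep *final*. For $\gamma$ to be open they must all be candidates. Hence starting states of $M$-mass above $\varepsilon$ contribute at most $\beta p^\ell$.

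Condition on any other starting state, and define $H$ and $W$ as in Lemma 5(a), so that $|W|\le\varepsilon n$. Let $R$ be the number of candidates between $A$ and $W$, plus the number of clashes, where final updates are not counted. Then $R$ is independent of the final updates. By Lemma 4,

$$\mathrm Ez^R\le(1+o(1))\,e^{2(\ell+1)\varepsilon npz}\le(1+o(1))\,e^{4\lambda\varepsilon z\ell}.$$

Suppose that $\gamma$ ends up open. Form a multigraph whose vertices are the vertices of $A$, the small components of $H$, and one vertex for $W$. Its edges are the candidates of the two sweeps. The final updates, together with one candidate into each small component that receives any, form a forest. Exactly $R$ edges remain, so the cycle rank of the multigraph is at most $R$.

Now insert the edges in time order. The cycle rank equals the number of edges whose ends are already connected when they are inserted. Every marked final update is such an edge. Indeed, it opened, so its ends were joined by an open path. That path consists of frozen edges and of edges opened by earlier candidates, because the first sweep was complete.

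So at most $R$ final updates are marked. Writing $U_e$ for the uniform of the final update of $e$, we get

$$\mathbf 1[\gamma\subseteq X]\le z^R\prod_{e\in\gamma}\Big(\mathbf 1[U_e\le r]+z^{-1}\mathbf 1[r<U_e\le p]\Big).$$

Taking expectations proves the lemma. ∎

We apply Lemma 6 twice.

**First application.** Since $\lambda<q$, we can choose constants $z$, then $\varepsilon$ and $\kappa$, with

$$(\lambda/q+\lambda/z)\,e^{4\lambda\varepsilon z}<\kappa<1 .$$

Choose $\ell_0=O(\log n)$ with $\kappa^{\ell_0}\le n^{-3}$. By Lemma 5(a), the hypothesis of Lemma 6 holds after $K_0$ sweeps with $\beta$ negligible. As $(\lambda/\kappa)^\ell\le n^{O(1)}$ for $\ell\le\ell_0$, at every time after $K_0+2$ sweeps we have

$$\Pr[\gamma\subseteq X]\le3(\kappa/n)^\ell\qquad(\ell\le\ell_0). \tag{3}$$

So $X$ contains a path with $\ell_0$ edges with probability at most $3n^{-2}$. There are at most $n^{\ell-1}$ paths with $\ell$ edges between two given vertices. Summing (3) gives $\Pr[u\leftrightarrow v\text{ in }X]=O(1/n)$ for all $u\neq v$.

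**Second application.** The component of each vertex now has bounded expected size. By Markov's inequality, the hypothesis of Lemma 6 holds with $M=\log^3n$, $\varepsilon=\log^{-2}n$ and $\beta=O(1/\log n)$. Take $z=\log n$. At every time after $K_0+4$ sweeps, and for each fixed $\ell$, we get $\Pr[\gamma\subseteq X]\le(1+o(1))r^\ell$. Using (3) for the longer paths, we obtain, uniformly in $u\ne v$,

$$n\Pr[u\leftrightarrow v\text{ in }X-uv]\le s+o(1),\qquad s:=\sum_{\ell\ge2}(\lambda/q)^\ell. \tag{4}$$

**Coalescence.** At these times $Y$ contains the edges whose latest update was free, and they form a $G(n,r)$. For fixed $L$, let $\zeta$ count the paths from $u$ to $v$ in this graph with between $2$ and $L$ edges. Then $n\mathrm E\zeta\to\sum_{\ell=2}^L(\lambda/q)^\ell$.

The union of two distinct such paths has at least as many edges as vertices, so $\mathrm E[\zeta(\zeta-1)]=O(n^{-2})$. Applying Bonferroni's inequality and letting $L\to\infty$ gives

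$$n\Pr[u\leftrightarrow v\text{ in }Y-uv]\ge s-o(1). \tag{5}$$

An update of $uv$ leaves the two chains in disagreement there exactly when it is marked and $u\leftrightarrow v$ holds in $X-uv$ but not in $Y-uv$. In sweep $K_0+5$, by (4) and (5), this has probability $(p-r)\cdot o(1/n)=o(n^{-2})$. Hence $D=o(1)$ at the end of that sweep, and (1) applies.

Finally, a schedule of length at most $N/2$ leaves $|X|\ge N/2$, whereas $\pi\preceq G(n,p)$ has $O(n)$ edges with high probability. So $t_{opt}=\Theta(n^2)$. ∎

### 3.5 Above $q$: proof of Theorem 2(a)

We treat sweeps and the random scan together. Fix a burn-in schedule as in Lemma 5, with $\varepsilon$ to be chosen. After it, the schedule proceeds in *rounds*. Either every round is a sweep, or every round consists of the rings of independent rate-one Poisson clocks on the edges during one unit of time.

Let $g_v(\omega)$ be the size of the component of $v$. Then $S=\sum_vg_v$ counts ordered connected pairs of vertices. After $t$ rounds, put

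$$D_t=\mathrm E|X\setminus Y|,\qquad \Delta_t=\mathrm E[S(X)-S(Y)].$$

Both are non-increasing in $t$, by censoring.

**Lemma 7.** $D_{t+1}\le\frac12D_t+\frac\lambda n\Delta_t$.

*Proof.* Each edge is missed by a round with probability at most $1/2$, which gives the first term. Condition on the schedule of the round, and consider the last update of an edge $uv$ in it. Let $b$ be the probability that, just before this update, $u\leftrightarrow v$ holds in $X-uv$ but not in $Y-uv$. The update produces a disagreement with probability at most $pb$.

Just after the update, $u\leftrightarrow v$ holds in $X$ but not in $Y$ with probability at least $(1-p)b$. By censoring, this probability is at most $(\mu^+-\mu^-)(u\leftrightarrow v)$ evaluated at the start of the round. Summing over the edges gives $\frac p{1-p}\cdot\frac{\Delta_t}2\le\frac\lambda n\Delta_t$. ∎

**Lemma 8.** *If $\varepsilon$ is small enough, there is $\rho<1$ with the following property. For every $\delta>0$, every large enough constant $K$, and all large $n$,*

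$$\Delta_{t+K}\le\rho\,\Delta_t+\delta nD_t+\text{negligible},$$

*uniformly in $t$.*

*Proof.* In this proof, $X,Y,\mu^\pm$ refer to time $t$. Let $P_v$ be the kernel that performs only those updates of the next $K$ rounds that meet $v$. Let $Q_v$ resample all edges at $v$ from $\pi$, given $\omega-v$. Then $Q_vP_v=Q_v$. Since $Q_v$ is a limit of single-edge updates, it is monotone, and censoring gives

$$\mu^-\preceq\mu^-Q_v\preceq\pi\preceq\mu^+Q_v\preceq\mu^+. \tag{6}$$

Censoring separately for each $v$ also gives

$$\Delta_{t+K}\le\sum_v(\mu^+-\mu^-)P_vg_v. \tag{7}$$

*Step 1: replacing $P_v$ by $Q_v$.* Run $P_v$, with common randomness, from two states that differ in a single edge $e$ at $v$. We claim that the two copies fail to meet with probability at most $\eta$, where $\eta\to0$ as $K\to\infty$, uniformly in $n$ and in the states.

For sweeps, the copies meet after any sweep with no candidate at $v$. For Poisson rounds, consider the edges at $v$ whose latest update under $P_v$ was a candidate, together with $e$ if it has not yet been updated. This set contains all disagreements. Its size starts at $1$, rises at rate at most $\lambda$, and falls at rate at least half its value. It is thus dominated by a fixed recurrent birth-and-death chain, and the claim follows.

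Consequently, adding one edge at $v$ changes $P_vg_v$ by at most $\eta n$.

The density $\mu^+/\pi$ is increasing. By the FKG inequality, conditionally on $\omega-v$, the edges at $v$ under $\mu^+$ dominate those under $\pi$. So we can couple $\omega\sim\mu^+$ and $\omega'\sim\mu^+Q_v$ with $\omega'\subseteq\omega$ and $\omega'-v=\omega-v$. By (6), $\mathrm E|\omega\setminus\omega'|\le(\mu^+-\pi)(\deg v)$. Hence

$$\mu^+P_vg_v\le\mu^+Q_vg_v+\eta n\,(\mu^+-\pi)(\deg v).$$

In the same way,

$$\mu^-P_vg_v\ge\mu^-Q_vg_v-\eta n\,(\pi-\mu^-)(\deg v).$$

By Section 3.2, $Q_vg_v(\omega)=1+\Phi(\omega-v)$. Here $\Phi(H)=\sum_C\varphi(|C|)$, the sum is over the components of $H$, and $\varphi(k)=kf(k)$. So (7) becomes

$$\Delta_{t+K}\le\sum_v\mathrm E\big[\Phi(X-v)-\Phi(Y-v)\big]+2\eta nD_t. \tag{8}$$

*Step 2: there is only one large component.* Fix $\varepsilon_0>0$ with $(1-\varepsilon_0)\lambda/q>1$, and take $\varepsilon<\min\{\varepsilon_0/2,\theta\}$. Since $\mu^+/\pi$ is increasing, each edge of $X$ is open with probability at least $r$, conditionally on the states of any other edges.

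Explore the component of a given vertex in $X-v$, querying only edges to undiscovered vertices. If the component has $k$ vertices, then at least $k(n-1-k)$ queries are made and only $k-1$ succeed. For $k\le\varepsilon_0n$, a Chernoff bound shows that this has probability $e^{-\Omega(k)}$. So q.s. $X-v$ has no component with size in $(M,\varepsilon_0n]$.

Let $\Gamma^-$ be a largest component of $Y-v$, and let $\Gamma^+$ be the component of $X-v$ that contains it. By Lemma 5, q.s.

$$(\theta-\varepsilon)n\le|\Gamma^-|\le|\Gamma^+|\le(\theta+\varepsilon)n,$$

and any other component of $X-v$ has at most $2\varepsilon n$ vertices, hence at most $M$. Call this event $\mathcal G_v$. Set $G_v=|\Gamma^+\setminus\Gamma^-|$ on $\mathcal G_v$, and $G_v=0$ otherwise.

On $\mathcal G_v$, a small component of $X-v$ that contains no edge of $X\setminus Y$ is also a component of $Y-v$. At most $|X\setminus Y|$ small components remain, and each contributes at most $pM^2$ to $\Phi$. Also $\varphi'(xn)\to F(x)+xF'(x)$ uniformly in $x$. Therefore, on $\mathcal G_v$,

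$$\Phi(X-v)-\Phi(Y-v)\le b_\varepsilon G_v+pM^2|X\setminus Y|, \tag{9}$$

where $b_\varepsilon=\varepsilon+\max_{|x-\theta|\le\varepsilon}\big(F(x)+xF'(x)\big)$.

*Step 3: comparing $G_v$ with $\Delta_t$.* Apply $Q_v$ to $X$ and $Y$ under a monotone coupling, obtaining $X'\supseteq Y'$. By (6), $\mathrm E[S(X')-S(Y')]\le\Delta_t$.

Condition on $(X,Y)\in\mathcal G_v$, and let $y\in\Gamma^+\setminus\Gamma^-$. The component of $y$ in $Y-v$ has at most $2\varepsilon n$ vertices. With probability at least $1-2\lambda\varepsilon$, it receives no edge from $v$ in $Y'$. In that case $y$ is connected to all of $\Gamma^-$ in $X'$, and to none of it in $Y'$. Counting ordered pairs,

$$2(\theta-\varepsilon)n\,(1-2\lambda\varepsilon)\,\mathrm EG_v\le\Delta_t. \tag{10}$$

Combining (8), (9) and (10) gives

$$\Delta_{t+K}\le\rho\,\Delta_t+(2\eta n+\lambda M^2)D_t+\text{negligible},\qquad \rho=\frac{b_\varepsilon}{2(\theta-\varepsilon)(1-2\lambda\varepsilon)} .$$

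As $\varepsilon\to0$, we have $\rho\to(1+F'(\theta))/2<1$. Fix $\varepsilon$ so that $\rho<1$, and then take $K$ large enough that $2\eta<\delta$. ∎

Let $\alpha=(1-\rho)/(4\lambda)$ and $\Psi_t=\Delta_t+\alpha nD_t$. Iterating Lemma 7 gives $D_{t+K}\le2^{-K}D_t+2\lambda\Delta_t/n$. Lemma 8, with $\delta=\alpha/4$ and $K\ge2$, then yields

$$\Psi_{t+K}\le\tfrac{1+\rho}2\,\Psi_t+\text{negligible}.$$

Since $\Psi_0=O(n^3)$, we have $D_t=o(1)$ after $O(\log n)$ rounds. By (1), this proves Theorem 2(a). ∎

**Proof of Theorem 3.** A block of $\lceil2N\log N\rceil$ random updates contains a sweep as a subsequence with probability at least $1-1/N$. So for any constant $K$, a random scan of length $O(N\log n)$ contains $K$ successive sweeps with high probability.

If $\lambda<\lambda_s$, the upper bound follows from Section 3.4, since extra updates can only decrease $D$. If $\lambda>q$, condition on this initial segment and use it as the burn-in. The $O(\log n)$ Poisson rounds that follow use $O(N\log n)$ updates with high probability.

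For the lower bound, consider the first $\frac12N\log n$ steps. The number of edges never updated has mean $\Theta(n^{3/2})$, and its variance is at most its mean. All these edges are open in $X$, while $\pi$ has $O(n)$ edges with high probability. ∎

### 3.6 Above $q$: proof of Theorem 2(b)

A vertex attached to the giant can acquire a new edge to the giant through a marked update. An isolated vertex cannot. We show that, whatever the schedule, many vertices keep passing their attachment from one edge to the next in $X$ while remaining isolated in $Y$.

Let $\sigma$ be a deterministic schedule of length $L\le cN\log n$. Fix $\varepsilon<1/2$ with $(1-\varepsilon)\lambda/q>1$. At least $n/2$ vertices meet at most $2cn\log n$ updates of $\sigma$. Let $A$ consist of $\lfloor\varepsilon n\rfloor$ of them, and split $V'=V\setminus A$ into halves $V_0$ and $V_1$.

The random graph $G(V',r)$ is supercritical, and given its size, its giant component is a uniformly random vertex set. So there is a constant $b\in(0,1)$ such that the component of any given vertex has at least $2bn$ vertices in each half, with probability at least $b$.

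**Extending the schedule.** For each $x\in A$, cut the updates of $\sigma$ that meet $x$ into $J_x\le3cb^{-1}\log n+1$ consecutive *epochs* of at most $bn$ updates each. Immediately before the first update of epoch $j$, insert the $j$th *handover* of $x$. It consists of:

1. one update of every edge inside $V'$; then
2. one update of every edge from $x$ to $V_{j\bmod2}$.

If two handovers fall at the same place, perform one after the other. We analyze the extended schedule, of which $\sigma$ is a subsequence.

Fix $y_0\in V_0$, and define $y_1,y_2,\dots$ for $x$ as follows. Let $\Gamma$ be the component of $y_{j-1}$ in the graph formed by the free updates of part 1 of the $j$th handover. The handover *succeeds* if there is a vertex $y\in\Gamma\cap V_{j\bmod2}$ such that the update of $xy$ in part 2 is marked and $xy$ is not updated in epoch $j$. Let $y_j$ be the first such vertex.

Let $\mathcal E_x$ be the event that all handovers of $x$ succeed and no update meeting $x$, original or inserted, is free.

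**Effect of $\mathcal E_x$.** On $\mathcal E_x$, the vertex $x$ stays isolated in $Y$, because a marked update cannot open an edge at an isolated vertex.

In $X$, the edge $xy_0$ is open until the first handover. Suppose that $xy_{j-1}$ is open when the $j$th handover begins. That handover does not update it, since $y_{j-1}$ lies in the other half. So when $xy_j$ is updated, its ends are connected through $y_{j-1}$ and $\Gamma$, and it opens. It then stays open through epoch $j$. By induction, $x$ is not isolated in $X$ at the end.

**Probability of $\mathcal E_x$.** At most $2nJ_x$ updates meet $x$, so none of them is free with probability at least $e^{-4\lambda J_x}$. Condition on this and on the earlier handovers of $x$. With probability at least $b$, there are at least $bn$ vertices $y\in\Gamma\cap V_{j\bmod 2}$ whose edge to $x$ is not updated in epoch $j$. Each of the corresponding updates is independently marked with probability at least $p-r=\Omega(1/n)$. So every handover succeeds with conditional probability bounded below by a constant. Hence, if $c$ is small,

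$$\Pr[\mathcal E_x]\ge e^{-O(J_x)}\ge n^{-1/10}.$$

For $x\neq x'$, the events $\mathcal E_x$ and $\mathcal E_{x'}$ share only the uniforms of the edge $xx'$, and both require that these updates are not free. If $xx'$ is updated $m$ times, their covariance is therefore at most $1-(1-r)^m\le rm$. So the number of $x\in A$ for which $\mathcal E_x$ holds has mean $\Omega(n^{9/10})$ and variance at most $n+2rL=O(n\log n)$.

Let $h$ count isolated vertices. Since $Y\subseteq X$, Chebyshev's inequality gives

$$h(Y)-h(X)\ge2n^{4/5}\quad\text{with probability }1-o(1). \tag{11}$$

**Comparison with $\pi$.** The relaxation time of the random scan is $O(t_{mix})$ [12], which is $O(n^2\log n)$ by Theorem 3. A stationary step changes the configuration with probability at most $2p$, and changes $h$ by at most $2$. The Poincaré inequality therefore gives $\mathrm{Var}_\pi h=O(n\log n)$. Hence the increasing event $B^+=\{h\le\pi(h)-n^{4/5}\}$ and the decreasing event $B^-=\{h\ge\pi(h)+n^{4/5}\}$ both have $\pi$-probability $o(1)$.

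By (11), the extended schedule satisfies

$$\mu^+(B^+)+\mu^-(B^-)\ge1-o(1).$$

By censoring, so does $\sigma$. The events $B^\pm$ do not depend on $\sigma$, so the inequality extends to random schedules by averaging. Thus one of the starts $E$ and $\emptyset$ ends at distance at least $\frac12-o(1)$ from $\pi$. ∎

### 3.7 Between the thresholds

Let $q>2$ and $\lambda_s<\lambda<q$. By [9], $t_{mix}\ge e^{\Omega(n)}$. Since $\log(1/\pi_{\min})=O(n^2\log n)$, the spectral gap of the random scan is $e^{-\Omega(n)}$. By Cheeger's inequality [12], there is a set $B$ with $0<\pi(B)\le1/2$ such that a stationary step moves from $B$ to its complement with probability at most $e^{-cn}\pi(B)$. For the update of any specified edge, this probability is at most $Ne^{-cn}\pi(B)$.

Start the chain from $\pi(\cdot\mid B)$. Under any schedule, its law remains bounded by $\pi/\pi(B)$. It therefore leaves $B$ within $L$ updates with probability at most $LNe^{-cn}$. Hence $t_{opt}\ge e^{\Omega(n)}$.

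## 4 Contributions

For every real $q>1$ and every fixed $\lambda\notin\{\lambda_s,q\}$, the number of heat-bath updates needed is as follows. The middle row is empty when $q\le2$, and it rests on [9].

| Range | Best schedule | Sweeps in any order | Random scan |
|---|---|---|---|
| $\lambda<\lambda_s$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2\log n)$ |
| $\lambda_s<\lambda<q$ | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |
| $\lambda>q$ | $\Theta(n^2\log n)$ | $\Theta(n^2\log n)$ | $\Theta(n^2\log n)$ |

The random scan has the same order of mixing time in the two fast ranges, but for different reasons. Below $\lambda_s$, the logarithm is due entirely to coupon collecting. With sweeps, coupling from the past [17] returns an exact sample there after $O(n^2)$ updates in expectation. Above $q$, the giant component carries the memory of the initial state from one sweep to the next, and no schedule removes the logarithm.

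Our arguments do not cover $\lambda=\lambda_s$ or $\lambda=q$, where $F$ has a fixed point of slope one. The length of the best schedule at these values remains open.
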